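# Generic formulas for the Fenchel subdifferential of the conjugate function: dual differentiation spaces without $\ell_\infty$ quotients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a compactness assumption, a formula of Correa and Hantoute recovers the Fenchel subdifferential of the conjugate $f^*$ from the minimizers of the linear perturbations of $f$. We ask in which Banach spaces this formula holds generically for every lower semicontinuous $f$ whose convexified problem is generically solvable. For spaces with no quotient isomorphic to $\ell_\infty$, which include all Asplund spaces, we prove that this happens exactly in the dual differentiation spaces. In this class we also show that these spaces coincide with the generic continuity spaces of Giles, Kenderov, Moors and Sciffer, and we describe them by a geometric condition. For an arbitrary Banach space $X$, we prove that $X$ is a generic continuity space if and only if $X\times H$ is a dual differentiation space for every Hilbert space $H$.

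**Key words.** Fenchel conjugate, Fenchel subdifferential, Argmin sets, Dual differentiation spaces, Generic continuity spaces, Dentability.

**Mathematics Subject Classification (2020):** 46B22, 46B26, 49J50, 49J52.

## 1 Introduction

Convexification is useful in optimization to the extent that it can be undone. For a proper function $f$ on a Banach space $X$ and $x^*\in\operatorname{dom}f^*$, the solutions of the perturbed problem and of its convexification form the sets

$$(\partial f)^{-1}(x^*)=\operatorname{Argmin}(f-x^*),\qquad \partial f^*(x^*)=\operatorname{Argmin}(\overline{\operatorname{co}}f-x^*),$$

where subgradients of $f^*$ are taken in $X$. One wants to know when the second set is generated by the first and, above all, when solvability of the convex problem implies solvability of the original one.

R. Correa and A. Hantoute proved in Corollary 6 of [4] that

$$\partial f^*(x^*)=\mathrm N_{\operatorname{dom}f^*}(x^*)+\overline{\operatorname{co}}\left[(\partial f)^{-1}(x^*)\right],\tag{1}$$

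provided that $f$ is weakly lower semicontinuous (lsc) and $f^*$ is finite and continuous at some point. Continuity refers there to a topology compatible with the pairing $(X,X^*)$, so it is an assumption of weak compactness on $f$. Suppose only that $f$ is norm lsc and that $f^*$ is finite on a norm open set $U$. The normal cone is trivial on $U$, and (1) becomes

$$\partial f^*(x^*)=\overline{\operatorname{co}}\left[(\partial f)^{-1}(x^*)\right].\tag{2}$$

This can fail at individual points, even in $\ell_2$: take $x^*=\theta$, $f(e_n)=1/n$, and $f=+\infty$ elsewhere. We therefore ask a generic question. *If the left-hand side of (2) is nonempty on a residual subset of $U$, does (2) hold on a residual subset of $U$?*

Formula (2) holds wherever $f^*$ is Fréchet differentiable [1, 2]. Hence the answer is positive in the *dual differentiation* (DD) spaces of J. R. Giles, P. S. Kenderov, W. B. Moors and S. D. Sciffer [6]. These authors also introduced the more tractable subclass of *generic continuity* (GC) spaces, in whose definition subdifferentials are replaced by arbitrary minimal cuscos on complete metric spaces. Spaces with the Radon–Nikodým property, and spaces with an equivalent locally uniformly rotund norm, are GC [6]. The two classes were studied further in [10, 11, 12]. For indicator functions, the question is close to the Bourgain–Stegall theorem: a separable bounded closed convex set with residually many support functionals is dentable (see [3, Section 3.5], and [9] for related results). The published criteria for the DD property that we know of are sufficient conditions only.

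We obtain necessary and sufficient conditions. If $X$ has no quotient isomorphic to $\ell_\infty$, then (see Theorem 8)

$$\text{the question always has a positive answer in }X\iff X\text{ is DD}\iff X\text{ is GC}.$$

For such spaces, these properties are also equivalent to the Bourgain–Stegall statement without separability, and to the absence of a configuration of sets that we call a tower. For an arbitrary Banach space we prove (see Theorem 9) that

$$X\text{ is GC}\iff X\times H\text{ is DD for every Hilbert space }H.$$

The hypothesis of Theorem 8 holds for every space not containing $\ell_1$, and so for every Asplund space. We do not know whether DD implies GC for spaces that have $\ell_\infty$ as a quotient but not as a subspace.

The main difficulty is to turn a minimal cusco, which has no monotonicity, into the subdifferential of a conjugate function. We do this by adding to the points of a tower small vectors that record their position in it. Biorthogonal systems were used to create exposed points by Schachermayer [15]. We also borrow the small convex combinations of slices from the theory of strong regularity [5], and the dyadic construction of Stegall [16].

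Section 2 collects the notation and the known results that we use. Section 3 studies towers and contains the main construction, Proposition 6. Section 4 gives the characterizations, followed by their corollaries and two examples.

## 2 Notation

All Banach spaces are real, $\theta$ is the null vector, $\mathbb N=\{1,2,\dots\}$, and $\mathfrak c$ is the cardinality of the continuum. A property holds for *generic* $x^*\in U$ if it holds on a subset of $U$ which is residual for the norm topology.

For a proper function $f:X\to\mathbb R\cup\{+\infty\}$ we put $f^*(x^*):=\sup_{x\in X}\{\langle x^*,x\rangle-f(x)\}$, and $x^*\in\partial f(x)$ means that $f(x)+f^*(x^*)=\langle x^*,x\rangle$. For a convex function $g$ on a subset of $X^*$, $\partial g(x^*)$ is the set of its subgradients at $x^*$ *that belong to $X$*.

The support function of a bounded set $A\subset X$ is $\sigma_A$, and

$$\operatorname{osc}(x^*,A):=\sup_Ax^*-\inf_Ax^*.$$

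A *half-space* is a set $\{x^*>a\}$. The set $A$ is *dentable* if it has nonempty intersections with half-spaces of arbitrarily small diameter. For a convex combination of nonempty bounded sets,

$$\operatorname{diam}\sum_i\lambda_iA_i=\sup_{\|x^*\|\le1}\sum_i\lambda_i\operatorname{osc}(x^*,A_i).\tag{3}$$

A *cusco* $\Phi:M\rightrightarrows X^{**}$ is a weak$^*$ upper semicontinuous map with nonempty weak$^*$ compact convex values. It is *minimal* if it contains no other cusco on $M$. Following [6], we say that:

- $X$ is a *DD space* if every continuous convex function $g$ on a nonempty open convex set $U\subset X^*$, with $\partial g(x^*)\ne\emptyset$ for generic $x^*\in U$, is Fréchet differentiable at generic $x^*\in U$;
- $X$ is a *GC space* if every minimal cusco $\Phi:M\rightrightarrows X^{**}$ on a complete metric space, with $\Phi(m)\cap X\neq\emptyset$ on a residual set, is single-valued and norm upper semicontinuous at the points of a residual set.

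Every GC space is DD [6]. We shall use three other known facts.

**(F1)** ([1, 2]) If $f$ is proper and lsc, and $f^*$ is finite near $x^*$ and Fréchet differentiable at $x^*$, then all minimizing sequences of $f-x^*$ converge in norm to one point $x$, and $\partial f^*(x^*)=(\partial f)^{-1}(x^*)=\{x\}$.

**(F2)** ([6, 13]) Let $\Phi$ be a minimal cusco, $V\subset M$ open, and $K\subset X^{**}$ weak$^*$ closed and convex. If $\Phi(m)$ meets $K$ for all $m$ in a dense subset of $V$, then $\Phi(V)\subset K$.

**(F3)** (Rosenthal [14]) If a uniformly bounded sequence $(g_n)$ of real functions on a set has no pointwise convergent subsequence, then there are a subsequence $(g_{n_k})$ and reals $\alpha<\beta$ with the following property. For all disjoint finite sets $P,Q\subset\mathbb N$, there is a point at which $g_{n_k}\le\alpha$ for $k\in P$ and $g_{n_k}\ge\beta$ for $k\in Q$.

Finally, a *tree* is a nonempty set $T$ of finite sequences, called *nodes*, which is closed under initial segments and in which every node has a proper extension. We write $|s|$ for the length of $s$, and $t\succeq s$ ($t\succ s$) if $t$ extends (properly extends) $s$. A *branch* is an infinite sequence $b$ all of whose initial segments $b|n$ lie in $T$. The set of branches extending $s$ is $[s]$. The branches form a completely metrizable space, with the sets $[s]$ as a base.

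## 3 Towers of sets

This section is devoted to the following configuration.

**Definition 1** *A tower in $X$ is a family $(A_s)_{s\in T}$ of nonempty bounded subsets of $X$, indexed by a tree, such that:*

(T1) *$A_t\subset A_s$ whenever $t\succeq s$, and $\bigcap_nA_{b|n}\neq\emptyset$ for every branch $b$;*

(T2) *every half-space that meets $A_s$ contains $A_t$ for some $t\succ s$;*

(T3) *$d:=\inf_{s\in T}\operatorname{diam}A_s>0$.*

*Its size is the cardinality of $T$. It is regular if, for all $s\in T$ and $\eta>0$, some convex combination $\sum_i\lambda_iA_{t_i}$ with $t_i\succeq s$ has diameter at most $\eta$.*

By (T2) and (T3), neither $A_\emptyset$ nor $\overline{\operatorname{co}}A_\emptyset$ is dentable. Given $s\in T$, $\eta>0$ and a finite set $F\subset X^*$, repeated use of (T2) yields $t\succ s$ with

$$\operatorname{osc}(x^*,A_t)\le\eta\quad\text{for all }x^*\in F.\tag{4}$$

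Let $K_s$ be the weak$^*$ closed convex hull of $A_s$ in $X^{**}$. Applying (T2) to $x^*$ and $-x^*$, for $\|x^*\|\le 1$, we see that for every $E\subset X^{**}$,

$$E\cap K_t\ne\emptyset\ \text{ for all }t\succ s\quad\Longrightarrow\quad\operatorname{diam}E\ge d.\tag{5}$$

The first two propositions are preparatory. They are in the spirit of the non-membership criterion and the permanence results of Moors and Giles [11].

**Proposition 1** *A Banach space $X$ is GC if and only if it contains no tower.*

**Proof.** Let $\Phi:M\rightrightarrows X^{**}$ witness that $X$ is not GC. Choose dense open sets $G_k\subset M$ and points $\varphi(m)\in\Phi(m)\cap X$ for $m\in G:=\bigcap_kG_k$. There are $d>0$ and a nonempty open set $V_0$ such that $\operatorname{diam}\Phi(V)>d$ for every nonempty open $V\subset V_0$. Otherwise, for each $k$, the open sets $V$ with $\operatorname{diam}\Phi(V)\le1/k$ would have dense union, and $\Phi$ would be single-valued and norm upper semicontinuous on a residual set.

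The closed sets $\{m\mid\Phi(m)\cap kB_{X^{**}}\neq\emptyset\}$ cover $M$. By Baire's theorem and (F2), we may shrink $V_0$ so that $\Phi(V_0)$ is bounded.

Let $T$ consist of the sequences $s=(V_1,\dots,V_n)$, $n\ge0$, of nonempty open sets with $\overline{V_k}\subset V_{k-1}\cap G_k$ and $\operatorname{diam}V_k<1/k$. Put $A_s:=\varphi(V_n\cap G)$. Completeness gives (T1). By (F2), $\Phi(V_n)\subset K_s$, which gives (T3). If $\{x^*>a\}$ meets $A_s$, then by (F2) the points $m\in V_n\cap G$ with $\langle x^*,\varphi(m)\rangle\le a$ are not dense in $V_n$. This gives (T2).

Conversely, given a tower, define $\Psi(b):=\bigcap_nK_{b|n}$ on the space of branches. By compactness $\Psi$ is a cusco, and all its values meet $X$.

To see that $\Psi$ is minimal, suppose that a cusco $\Phi\subset\Psi$ has $\Phi(b)\ne\Psi(b)$. By separation and upper semicontinuity, there are $x^*$, $a$ and $n$ such that $x^*<a$ on $\Phi([b|n])$, while $\{x^*>a\}$ meets $A_{b|n}$. By (T2), $x^*\ge a$ on $\Psi([t])$ for some $t\succ b|n$, a contradiction.

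By (5), $\operatorname{diam}\Psi([s])\ge d$ for all $s$. Hence $X$ is not GC. ■

**Proposition 2** *The following statements hold:*

(i) *Let $(A_s)_{s\in T}$ be a tower, and choose $x_b\in\bigcap_nA_{b|n}$ for every branch $b$. Let $(y_b)$ be a bounded family in $X$ with $\|y_b-y_{b'}\|\le r_n$ whenever $b|n=b'|n$, where $r_n\to0$. Then the sets $Z_s:=\{x_b+y_b\mid b\in[s]\}$ form a tower.*

(ii) *If $Y\subset X$ is a closed subspace and neither $Y$ nor $X/Y$ contains a tower, then $X$ contains no tower.*

**Proof.** (i) Property (T1) is clear. By (5), $\operatorname{diam}Z_t\ge d-r_{|t|}$ for every $t$. Taking long nodes $t\succ s$ gives $\operatorname{diam}Z_s\ge d$.

Now let $b\in[s]$ and $\langle x^*,x_b+y_b\rangle>a$. For $n\ge|s|$, choose $t\succ b|n$ with $x^*>\langle x^*,x_b\rangle-1/n$ on $A_t$. Then

$$\inf_{Z_t}x^*\ge\langle x^*,x_b+y_b\rangle-1/n-r_n\|x^*\|,$$

which exceeds $a$ when $n$ is large. This proves (T2).

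(ii) Let $(A_s)_{s\in T}$ be a tower in $X$, and let $Q$ be the quotient map. For each $s$, the family $(QA_t)_{t\succeq s}$ satisfies (T1) and (T2). Since it is not a tower, it contains sets of arbitrarily small diameter.

Hence the sequences $\nu=(t_1,\dots,t_n)$ with $t_1\prec\dots\prec t_n$ and $\operatorname{diam}QA_{t_k}<2^{-k}$ form a tree. The sets $C_\nu:=A_{t_n}$, with $C_\emptyset:=A_\emptyset$, form a tower.

Choose $y_\nu\in C_\nu$ for $|\nu|=1$. For each immediate successor $\tau$ of a node $\nu$ with $|\nu|\ge1$, choose inductively $y_\tau$ with $Qy_\tau\in QC_\tau$ and $\|y_\tau-y_\nu\|<2^{-|\nu|}$. If $x_b\in\bigcap_nC_{b|n}$, then $x_b-\lim_ny_{b|n}\in Y$. Thus (i) produces a tower in $Y$, a contradiction. ■

The assumption on quotients enters only through the next result.

**Proposition 3** *If $X$ has no quotient isomorphic to $\ell_\infty$, then every tower in $X$ is regular.*

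**Proof.** Suppose that regularity fails for some $s$ and $\eta$. We construct nodes $t_e\succeq s$, indexed by the finite $0$–$1$ sequences $e$, starting with $t_\emptyset:=s$. Given the nodes with $|e|=n$, formula (3) provides $y_n^*$ with $\|y_n^*\|\le1$ and

$$2^{-n}\sum_{|e|=n}\operatorname{osc}(y_n^*,A_{t_e})>\eta.$$

By (T2), choose $t_{e0},t_{e1}\succ t_e$ so that $y_n^*$ is within $2^{-n}$ of $\inf_{A_{t_e}}y_n^*$ on $A_{t_{e0}}$, and within $2^{-n}$ of $\sup_{A_{t_e}}y_n^*$ on $A_{t_{e1}}$.

For $\xi\in\{0,1\}^{\mathbb N}$, pick $x_\xi\in\bigcap_nA_{t_{\xi|n}}$. Let $g_n(\xi)$ be the infimum or the supremum of $y_n^*$ on $A_{t_{\xi|n}}$, according as $\xi_{n+1}$ is $0$ or $1$. The functions $g_n$ are continuous and uniformly bounded, and

$$|\langle y_n^*,x_\xi\rangle-g_n(\xi)|\le2^{-n}.$$

With respect to the uniform product measure, for $m<n$ we have

$$\int(2\xi_{n+1}-1)g_n\,d\xi>\eta/2,\qquad\int(2\xi_{n+1}-1)g_m\,d\xi=0.$$

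So $\|g_n-g_m\|_{L^1}>\eta/2$, and $(g_n)$ has no pointwise convergent subsequence.

Take $(n_k)$ and $\alpha<\beta$ from (F3), and put $c:=(\beta-\alpha)/2$. We may assume that $2^{-n_k}\le c/2$ for all $k$. By compactness, every infinite pattern of inequalities $g_{n_k}\le\alpha$ or $g_{n_k}\ge\beta$ is realized by some $\xi$.

Define $L:X\to\ell_\infty$ by $Lx:=(\langle y^*_{n_k},x\rangle)_k$, and put $D:=\operatorname{diam}A_s$. Given $z\in\ell_\infty$ with $\|z\|\le1$, choose signs $\omega_k$ with $\omega_kz_k\ge0$. Two opposite patterns give a vector $y=x_\xi-x_{\xi'}$ with $\|y\|\le D$ and $c\le\omega_k(Ly)_k\le D$ for all $k$. Therefore

$$\Big\|z-L\Big(\frac y{2D}\Big)\Big\|\le1-\frac c{2D}<1.$$

Iterating this approximation shows that $L$ is onto, contrary to the assumption. ■

Regularity allows us to bound the size of a tower independently of $X$.

**Proposition 4** *If $X$ contains a regular tower, then it contains a regular tower of size at most $\mathfrak c$ whose sets have cardinality at most $\mathfrak c$.*

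**Proof.** Fix $s\in T$ and $\eta>0$. Let $D$ be the union of all convex combinations $\sum_i\lambda_iA_{t_i}$, $t_i\succ s$, of diameter at most $\eta$. The set $D$ is convex. By (T2) and regularity, it meets every half-space that meets $A_s$. The separation theorem gives $A_s\subset\overline D$. Consequently, for all $x\in A_s$ and $k\in\mathbb N$ there is a convex combination with

$$\sum_i\lambda_iA_{t_i}\subset x+k^{-1}B_X,\qquad t_i\succ s.\tag{6}$$

Fix $x_b\in\bigcap_nA_{b|n}$ for every branch $b$. There is a tree $T'\subset T$ of cardinality at most $\mathfrak c$ such that:

(a) every $s\in T'$ has two proper extensions $t,t'\in T'$ with $\operatorname{dist}(A_t,A_{t'})>d/2$;

(b) for every branch $b$ of $T'$, every initial segment $s$ of $b$ and every $k$, (6) holds for $x=x_b$ with nodes $t_i\in T'$.

Indeed, start from $\{\emptyset\}$ and add the required nodes, with their initial segments, in $\omega_1$ successive steps. At each step there are at most $\mathfrak c^{\aleph_0}=\mathfrak c$ requirements, and every branch of the union is already present at some countable step.

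Put $A'_s:=\{x_b\mid b\text{ is a branch of }T'\text{ extending }s\}\subset A_s$ for $s\in T'$. Then (T1) is clear, (a) gives (T3), and (b) gives regularity. If $\langle x^*,x_b\rangle>a$, then (6) with $k$ large gives $\sum_i\lambda_i\inf_{A_{t_i}}x^*>a$. So one of the sets $A'_{t_i}$ lies in $\{x^*>a\}$, and (T2) holds. ■

**Proposition 5** *Let $(A_s)_{s\in T}$ be a tower and $(s_j)_{j\in\mathbb N}$ a sequence of nodes. Then there is a biorthogonal system $(x_{j,\xi},u_{j,\xi})$ in $X\times X^*$, indexed by $\mathbb N\times\{0,1\}^{\mathbb N}$, with $x_{j,\xi}\in A_{s_j}$ and $\|u_{j,\xi}\|\le9/d$.*

**Proof.** For $r\in T$, let $L_r$ be the set of points of $X^{**}$ each of whose weak$^*$ neighborhoods contains some $A_t$ with $t\succ r$. This set is nonempty. Indeed, for every pair $(F,\eta)$ pick a point in a set $A_t$, $t\succ r$, satisfying (4), and take a weak$^*$ cluster point of the resulting net. Since $L_t\subset L_r\cap K_t$ for $t\succeq r$, (5) gives $\operatorname{diam}L_r\ge d$.

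We claim that, for every finite-dimensional subspace $E\subset X^{**}$, some $p\in L_r$ has $\operatorname{dist}(p,E)\ge d/8$. Take a finite set $F\subset B_{X^*}$ with $\|e\|\le2\max_{x^*\in F}|\langle e,x^*\rangle|$ on $E$, and take $t\succ r$ satisfying (4) with $\eta=d/16$. If the claim failed, the difference of any two points of $L_t$ would be $e+y$ with $e\in E$ and $\|y\|\le d/4$. Then $\|e\|\le2(d/16+d/4)$, so $\operatorname{diam}L_t\le7d/8$, which is false.

Next, let $r_1,\dots,r_m$ be nodes, not necessarily distinct, and let $\eta>0$. We show that there are $r_l'\succ r_l$ and $v_1,\dots,v_m\in X^*$ such that

$$\|v_i\|\le9/d,\qquad|v_i-\delta_{il}|\le\eta\ \text{ on }A_{r'_l}\qquad(1\le i,l\le m).\tag{7}$$

These inequalities persist when nodes are extended, so it suffices to treat one index $i$ at a time. Pick $p_l\in L_{r_l}$ for $l\ne i$, and let $E$ be their span. Pick $p_i\in L_{r_i}$ with $\operatorname{dist}(p_i,E)\ge d/8$. Since $E$ is weak$^*$ closed, there is $v_i\in X^*$ vanishing on $E$ with $\langle p_i,v_i\rangle=1$ and $\|v_i\|\le9/d$. The definition of $L_{r_l}$ now supplies the extensions.

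We define nodes $r_{j,e}$ and functionals $v_{j,e}$, for $j\le n$ and $e\in\{0,1\}^n$, by induction on $n$. At step $n$, assign to the pair $(j,e)$ the node $r_{j,e|(n-1)}$ if $j<n$, and the node $s_n$ if $j=n$. Then apply (7) to this finite family with $\eta=1/n$.

Finally, pick $x_{j,\xi}\in\bigcap_{n\ge j}A_{r_{j,\xi|n}}$, and let $u_{j,\xi}$ be a weak$^*$ cluster point of $(v_{j,\xi|n})_n$. By (7), $\langle v_{j,\xi|n},x_{l,\zeta}\rangle$ tends to $1$ if $(j,\xi)=(l,\zeta)$, and to $0$ otherwise. ■

We come to the main construction. It modifies a tower so that a generic functional selects a branch and attains its supremum at the point belonging to that branch.

**Proposition 6** *Let $\kappa$ be an infinite cardinal and $(A_s)_{s\in T}$ a tower in $X$ of size at most $\kappa$. Let $(w_\gamma,u_\gamma)_{\gamma\in\Gamma}$ be a biorthogonal system in $X\times X^*$ with $\|w_\gamma\|\le1$ and $\|u_\gamma\|\le R$, where $\Gamma$ is the disjoint union of sets $\Gamma_j$, $j\in\mathbb N$, of cardinality $\kappa$. Put*

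$$p_j(x^*):=\sup_{\gamma\in\Gamma_j}|\langle x^*,w_\gamma\rangle|,$$

*and assume that, for every $\eta>0$:*

(a) *some convex combination of the seminorms $p_j$ is at most $\eta\|\cdot\|$;*

(b) *for every $s\in T$ there are $t_1,\dots,t_m\succeq s$ with $\min_i\operatorname{osc}(u_\gamma,A_{t_i})\le\eta$ for all $\gamma\in\Gamma$.*

*Then $X$ contains a tower $(Z_\nu)_{\nu\in S}$ of size at most $\kappa$ such that generic $x^*\in X^*$ attains its supremum on $Z_\emptyset$.*

**Proof.** *Step 1: thinning the index set.* Call $N\subset\mathbb N$ *ample* if (a) holds for every $\eta$ using only indices $j\in N$. Supersets of ample sets are ample. If a union of $m$ sets is ample, then one of them is ample, since in every convex combination one of them carries weight at least $1/m$. An ample set contains, for each $k\in\mathbb N$, a *list of order $k$*, by which we mean a finite sequence $(j_1,\dots,j_q)$ with

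$$\min_{i\le q}p_{j_i}(x^*)\le\|x^*\|/k\quad\text{for all }x^*\in X^*.\tag{8}$$

For $\Delta\subset\Gamma$, let $N(\Delta)$ be the set of $j$ such that $\Delta\cap\Gamma_j$ has cardinality $\kappa$.

*Claim.* Let $s\in T$ and $\eta>0$, let $N(\Delta)$ be ample, and let $J\subset N(\Delta)$ and $F\subset\Gamma$ be finite. Then there are $t\succeq s$ and $\Delta'\subset\Delta$ such that $N(\Delta')$ is ample, $J\subset N(\Delta')$, and $\operatorname{osc}(u_\gamma,A_t)\le\eta$ for all $\gamma\in\Delta'\cup F$.

Indeed, by (b) the sets $\Delta_i:=\{\gamma\in\Delta\mid\operatorname{osc}(u_\gamma,A_{t_i})\le\eta\}$ cover $\Delta$. So the sets $N(\Delta_i)$ cover $N(\Delta)$, and one of them is ample. Keep this $\Delta_i$ and pass to the node $t_i$. For each $j\in J$ in turn, apply (b) at the current node. This gives an extension on whose set $\kappa$ of the functionals $u_\gamma$, $\gamma\in\Delta\cap\Gamma_j$, oscillate by at most $\eta$. Add their indices to $\Delta_i$. Finally, use (4) to deal with $F$.

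*Step 2: the new tower.* Put $\varepsilon_n:=1/n!$ and $\eta_n:=2^{-n}\varepsilon_n/4$. Note that

$$\rho_n:=\sum_{l>n}\varepsilon_l\le\varepsilon_n/n\qquad(n\ge1).$$

We construct a tree $S$ of finite sequences of elements of $T$. Each $\nu\in S$ carries a node $s(\nu)\in T$, a set $\Delta_\nu\subset\Gamma$ with $N(\Delta_\nu)$ ample, and a nonempty finite list $J_\nu$ of elements of $N(\Delta_\nu)$. If $\nu\ne\emptyset$, it also carries an index $\gamma(\nu)\in\Gamma$. Writing $C_\nu:=A_{s(\nu)}$, we require that

$$\operatorname{osc}(u_\gamma,C_\nu)\le\eta_{|\nu|+1}\quad\text{for all }\gamma\in\Delta_\nu\cup\{\gamma(\nu|l)\mid1\le l\le|\nu|\}.\tag{9}$$

The Claim, applied to the root of $T$ and to $\Gamma$, gives $s(\emptyset)$ and $\Delta_\emptyset$. Let $J_\emptyset$ be a list of order $1$ in $N(\Delta_\emptyset)$. We say that $\emptyset$ *opens round* $1$.

Suppose that $\nu$ has been treated, and let $j$ be the first entry of $J_\nu$. The immediate successors of $\nu$ are the sequences $\tau=(\nu,t)$ with $t\succ s(\nu)$. There are at most $\kappa$ of them, so we can choose pairwise disjoint sets $D_\tau\subset\Delta_\nu$ with $N(D_\tau)=N(\Delta_\nu)$. Pick $\gamma(\tau)\in D_\tau\cap\Gamma_j$. Apply the Claim to $t$ and $D_\tau\setminus\{\gamma(\tau)\}$, with $J$ the set of remaining entries of $J_\nu$. This gives $s(\tau)\succeq t$ and $\Delta_\tau$ satisfying (9).

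If $J_\nu$ has remaining entries, they form the list $J_\tau$. Otherwise the current round, say round $k$, is finished. Then $\tau$ *opens round* $k+1$, and $J_\tau$ is a new list of order $k+1$ in $N(\Delta_\tau)$.

The indices $\gamma(\tau)$ are pairwise distinct, and we write $w_\tau,u_\tau$ for $w_{\gamma(\tau)},u_{\gamma(\tau)}$. The family $(C_\nu)_{\nu\in S}$ is a tower in which (T2) is always witnessed by an immediate successor. For every branch $b$ of $S$, pick $x_b\in\bigcap_nC_{b|n}$ and put

$$z_b:=x_b+\sum_{n\ge1}\varepsilon_nw_{b|n},\qquad Z_\nu:=\{z_b\mid b\in[\nu]\},\qquad h:=\sigma_{Z_\emptyset}.$$

By Proposition 2(i), $(Z_\nu)_{\nu\in S}$ is a tower. Its size is at most $\kappa$.

*Step 3: every node is exposed.* For $|\tau|=n\ge1$, put $v_\tau:=\sum_{l=1}^n\lambda_lu_{\tau|l}$, where $\lambda_l:=2^{-l}$ for $l<n$ and $\lambda_n:=1$. Then $\sum_l\lambda_l\le2$ and $\|v_\tau\|\le2R$. We show that

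$$\langle v_\tau,z_b-z_{b'}\rangle\ge\varepsilon_n/2\quad\text{for all }b\in[\tau],\ b'\notin[\tau].\tag{10}$$

Let $k\le n$ be the first integer with $b'|k\ne\tau|k$. Both $x_b$ and $x_{b'}$ lie in $C_{\tau|(k-1)}$, and (9) at this node applies to all the functionals $u_{\tau|l}$, $l\le n$. Hence

$$|\langle v_\tau,x_b-x_{b'}\rangle|\le2\eta_k\le\lambda_k\varepsilon_k/2.$$

By biorthogonality, the two series contribute $\sum_{l=k}^n\lambda_l\varepsilon_l$ to the left-hand side of (10). This proves (10).

Consider the open sets

$$\Omega_\tau:=\Big\{x^*\in X^*\ \Big|\ h(x^*)>\sup_{b\notin[\tau]}\langle x^*,z_b\rangle\Big\}.$$

If $x^*\in\Omega_\tau$, then every branch $b$ with $\langle x^*,z_b\rangle$ close enough to $h(x^*)$ extends $\tau$. So incomparable nodes have disjoint sets $\Omega_\tau$. By (10), for $\delta>0$ and $|\tau|=n$,

$$b\in[\tau],\quad h(x^*)-\langle x^*,z_b\rangle<\delta\varepsilon_n/2\quad\Longrightarrow\quad x^*+\delta v_\tau\in\Omega_\tau.\tag{11}$$

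It follows that $\bigcup_{|\tau|=n}\Omega_\tau$ is dense for each $n$. Let $G$ be the intersection of these dense open sets. Every $x^*\in G$ belongs to $\Omega_\tau$ for all the nodes $\tau$ along some branch.

*Step 4: generic attainment.* We show that each of the open sets

$$O_m:=\bigcup_{|\tau|\ge m}\{x^*\in\Omega_\tau\mid\operatorname{osc}(x^*,C_\tau)<1/m\}$$

is dense. Fix $x^*\in G$ and $0<\delta<1$. Choose an integer $k>2m$ with $(2+4\|x^*\|)/k<\delta/2$.

There is a node $\nu$ that opens round $k$ and satisfies $x^*\in\Omega_\nu$. Write $J_\nu=(j_1,\dots,j_q)$. By (8), there is $i$ with $p_{j_i}(x^*)\le\|x^*\|/k$. Put $n:=|\nu|+i$, so that $n\ge k$. Every node of length $n$ extending $\nu$ has its index in $\Gamma_{j_i}$.

Since $x^*\in\Omega_\nu$, we can choose $b\in[\nu]$ with $\langle x^*,z_b\rangle>h(x^*)-\varepsilon_n/k$. Next choose an immediate successor $\tau$ of $b|(n-1)$ such that

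$$x^*>\sigma_{C_{b|(n-1)}}(x^*)-\varepsilon_n/k\quad\text{on }C_\tau.$$

For $b'\in[\tau]$, the series defining $z_b$ and $z_{b'}$ agree in their first $n-1$ terms. Therefore

$$h(x^*)-\langle x^*,z_{b'}\rangle\le\frac{2\varepsilon_n}k+2\varepsilon_np_{j_i}(x^*)+2\rho_n\|x^*\|\le\frac{2+4\|x^*\|}k\,\varepsilon_n<\frac{\delta\varepsilon_n}2.$$

By (11), $y^*:=x^*+\delta v_\tau\in\Omega_\tau$. By (9),

$$\operatorname{osc}(y^*,C_\tau)\le\varepsilon_n/k+2\eta_{n+1}\le2/k<1/m.$$

So $y^*\in O_m$ and $\|y^*-x^*\|\le2R\delta$. Since $G$ is dense, so is $O_m$.

Finally, let $x^*\in\bigcap_mO_m$, and let $\tau_m$ witness that $x^*\in O_m$. These nodes are pairwise comparable, so they determine a branch $b$. For every $m$,

$$h(x^*)=\sigma_{Z_{\tau_m}}(x^*)\le\langle x^*,z_b\rangle+1/m+2\rho_m\|x^*\|.$$

Hence $h(x^*)=\langle x^*,z_b\rangle$. ■

## 4 Generic formulas for the subdifferential of the conjugate function

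We first show that a regular tower makes (2) fail as badly as possible: the convex problem is generically solvable, while the original problem is never solvable. The use of a discrete set in the proof follows an idea of Huff and Morris [8].

**Theorem 7** *If a Banach space $X$ contains a regular tower, then there are a nondentable bounded closed convex set $C\subset X$ and a proper lsc function $f$ with $f^*=\sigma_C$ such that*

$$\partial f^*(x^*)\ne\emptyset\ \text{ for generic }x^*\in X^*,\qquad(\partial f)^{-1}(x^*)=\emptyset\ \text{ for all }x^*\in X^*.$$

**Proof.** By Proposition 4 and scaling, there is a regular tower $(A_s)$ of size at most $\mathfrak c$ with $\operatorname{diam}A_\emptyset\le1$. For each $k$, take a convex combination of its sets with diameter at most $1/k$. List all the nodes involved in one sequence $(s_j)$, and apply Proposition 5.

Let $\mathbf 0$ be the zero sequence, and put

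$$\Gamma_j:=\{(j,\xi)\mid\xi\ne\mathbf 0\},\qquad w_{j,\xi}:=x_{j,\xi}-x_{j,\mathbf 0}.$$

The system $(w_\gamma,u_\gamma)$, indexed by $\bigcup_j\Gamma_j$, is biorthogonal, and $\|w_\gamma\|\le1$. Since $p_j\le\operatorname{osc}(\cdot,A_{s_j})$, formula (3) gives assumption (a) of Proposition 6. Assumption (b) follows from regularity, (3), and the boundedness of $(u_\gamma)$.

We obtain a tower $(Z_\nu)_{\nu\in S}$ of size at most $\mathfrak c$. The set $C:=\overline{\operatorname{co}}Z_\emptyset$ is not dentable, and $\partial\sigma_C(x^*)\ne\emptyset$ for generic $x^*$.

Let $d$ be the constant in (T3) for this new tower. By Proposition 5, every $Z_\nu$ contains $\mathfrak c$ points at mutual distances at least $d/9$. So $Z_\nu$ is not covered by fewer than $\mathfrak c$ open balls of radius $d/18$. Well-order $S\times\mathbb N$ with all proper initial segments of cardinality less than $\mathfrak c$. By transfinite induction, choose points $y_{\nu,k}\in Z_\nu$ at mutual distances at least $d/18$. Define

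$$f(y_{\nu,k}):=1/k,\qquad f:=+\infty\ \text{ elsewhere}.$$

The domain of $f$ is closed and discrete, so $f$ is lsc. For all $x\in X$ and $x^*\in X^*$,

$$\langle x^*,x\rangle-f(x)<\sigma_C(x^*).$$

If $a<\sigma_C(x^*)$, then $\{x^*>a\}$ contains some $Z_\nu$, and so $f^*(x^*)\ge a-1/k$ for all $k$. Thus $f^*=\sigma_C$, and the supremum defining $f^*$ is never attained. ■

We can now answer the question of Section 1 for spaces without $\ell_\infty$ quotients.

**Theorem 8** *For a Banach space $X$, consider the following statements:*

(i) *for every proper lsc function $f$ on $X$ and every nonempty open convex set $U\subset\operatorname{dom}f^*$ such that $\partial f^*(x^*)\ne\emptyset$ for generic $x^*\in U$, one has*

$$\partial f^*(x^*)=\overline{\operatorname{co}}\left[(\partial f)^{-1}(x^*)\right]\quad\text{for generic }x^*\in U;$$

(ii) *every nonempty bounded closed convex set on which generic $x^*\in X^*$ attains its supremum is dentable;*

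(iii) *$X$ is a DD space;*

(iv) *$X$ is a GC space;*

(v) *$X$ contains no tower.*

*In every Banach space,* (v) $\Leftrightarrow$ (iv) $\Rightarrow$ (iii), *and* (iii) *implies* (i) *and* (ii). *If $X$ has no quotient isomorphic to $\ell_\infty$, then all five statements are equivalent.*

**Proof.** The equivalence of (iv) and (v) is Proposition 1, and (iv) $\Rightarrow$ (iii) is proved in [6].

Assume (iii), and let $f$ and $U$ be as in (i). The lsc convex function $f^*$ is finite on $U$, hence continuous there. So it is Fréchet differentiable at generic $x^*\in U$. At such a point, (F1) shows that both sides of the formula are the same singleton. This proves (i). Applied to an indicator function, the same argument gives a functional all of whose maximizing sequences converge to one point. This proves (ii).

Finally, suppose that $X$ has no quotient isomorphic to $\ell_\infty$ and contains a tower. The tower is regular by Proposition 3. By Theorem 7, both (i) and (ii) fail. ■

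For a general space, a Hilbert factor supplies the biorthogonal system needed in Proposition 6.

**Theorem 9** *A Banach space $X$ is GC if and only if $X\times H$ is DD for every Hilbert space $H$.*

**Proof.** Nonempty bounded subsets of $H$ are dentable, so $H$ contains no tower. If $X$ is GC, then $X\times H$ is GC by Propositions 1 and 2(ii). Hence it is DD.

If $X$ is not GC, then it contains a tower, of some infinite size $\kappa$. Let $\Gamma$ be the disjoint union of sets $\Gamma_j$, $j\in\mathbb N$, of cardinality $\kappa$, and let $H:=\ell_2(\Gamma)$. Give $X\times H$ the $\ell_2$-sum norm, and place the tower in $X\times\{\theta\}$.

Take $w_\gamma:=(\theta,e_\gamma)$ and $u_\gamma:=(\theta,e_\gamma)$. The functionals $u_\gamma$ vanish on the tower, so (b) of Proposition 6 holds. The Cauchy–Schwarz inequality gives $m^{-1}\sum_{j\le m}p_j\le m^{-1/2}\|\cdot\|$, which is (a). Proposition 6 now shows that statement (ii) of Theorem 8 fails in $X\times H$. Hence $X\times H$ is not DD. ■

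The characterization yields permanence properties of DD spaces that are not apparent from their definition.

**Corollary 10** *Let $X$ be a Banach space.*

(i) *If $Y\subset X$ is a closed subspace, and $Y$ and $X/Y$ are DD spaces with no quotient isomorphic to $\ell_\infty$, then $X$ is DD. In particular, the product of two such spaces is DD.*

(ii) *If $X$ has no quotient isomorphic to $\ell_\infty$, then $X$ is DD if and only if all its closed subspaces of density at most $\mathfrak c$ are DD.*

(iii) *If $X$ has no bounded biorthogonal system of cardinality $\mathfrak c$, in particular if its density is less than $\mathfrak c$, then $X$ satisfies all five statements of Theorem 8.*

**Proof.** Statement (i) follows from Theorem 8 and Proposition 2(ii).

For (ii), if $X$ is DD then it contains no tower, and so neither does any subspace. If $X$ is not DD, Propositions 3 and 4 give a regular tower in a subspace of density at most $\mathfrak c$. This subspace is not DD, by Theorems 7 and 8.

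In (iii), Proposition 5 shows that $X$ contains no tower. ■

It also shows that the DD property has consequences for maps unrelated to convexity. Recall the game in which two players alternately choose the terms of a decreasing sequence of nonempty open sets. A topological space is *$\alpha$-favorable* if the second player has a strategy that ensures a nonempty intersection. Such a space is a Baire space.

**Corollary 11** *Let $X$ be a DD space with no quotient isomorphic to $\ell_\infty$. Then every weakly continuous map $\varphi$ from an $\alpha$-favorable space into $X$ is norm continuous at the points of a residual set.*

**Proof.** Otherwise there are $d>0$ and a nonempty open set $V_0$ with $\operatorname{diam}\varphi(V)>d$ for all nonempty open $V\subset V_0$. The sets $\{\|\varphi\|\le k\}$ are closed, so we may assume that $\varphi(V_0)$ is bounded.

Let $T$ be the tree of finite sequences of moves of the first player, inside $V_0$, against a fixed winning strategy. Let $A_s$ be the image under $\varphi$ of the answer to $s$, with $A_\emptyset:=\varphi(V_0)$. The strategy gives (T1), weak continuity gives (T2), and the choice of $V_0$ gives (T3). This contradicts Theorem 8. ■

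Two examples close the paper. The first shows that the statements of Theorem 8 can fail in an Asplund space. It also shows that a locally uniformly rotund norm, which suffices for the DD property, cannot be replaced by a Kadec norm.

**Example 1** Let $\Upsilon$ be the set of all $0$–$1$ sequences of countable ordinal length, ordered by extension. Let $C_0(\Upsilon)$ be the closed span in $\ell_\infty(\Upsilon)$ of the characteristic functions of the sets $\{v\mid v\le t\}$. This is an Asplund space with dual $\ell_1(\Upsilon)$. Since $\Upsilon$ is finitely branching, it has an equivalent Kadec norm by a theorem of Haydon [7]. It fails all five statements of Theorem 8.

**Proof.** An Asplund space has no quotient isomorphic to $\ell_\infty$, so it suffices to find a tower.

For $t,v\in\Upsilon$, let $x_t(v)$ be the probability that $v<t\xi$, where $\xi\in\{0,1\}^{\mathbb N}$ is uniformly distributed and $t\xi$ denotes concatenation. Then $x_t\in C_0(\Upsilon)$, being the uniform limit of the averages of the characteristic functions of $\{v\mid v\le te\}$, $e\in\{0,1\}^k$.

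Put $B_t:=\{x_u\mid u\ge t\}$. Assign the set $B_{t_n}$ to every sequence $t_1<\dots<t_n$, and $B_\emptyset$ to the empty sequence. Increasing sequences in $\Upsilon$ have upper bounds, which gives (T1). Since $\|x_{t0}-x_{t1}\|=1$, (T3) holds.

Let $\mu\in\ell_1(\Upsilon)$ and $u\ge t$ satisfy

$$a<\langle\mu,x_u\rangle=\int\mu(\{v\mid v<u\xi\})\,d\xi.$$

For all but countably many $\xi$, the support of $\mu$ misses $\{v\mid v\ge u\xi\}$. Choose such a $\xi$ at which the integrand exceeds $a$. Then $\mu$ is constant on $B_{u\xi}$, with a value greater than $a$. This gives (T2). ■

**Example 2** The space $\ell_\infty$ is not GC [11], and it contains a regular tower. Hence, by Theorem 7, the five statements of Theorem 8 are also equivalent, being all false, for every space containing $\ell_\infty$. Their equivalence is left open only for spaces that have $\ell_\infty$ as a quotient but not as a subspace.

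**Proof.** For $x\in\{0,1\}^{\mathbb N}$ and an infinite set $B\subset\mathbb N$, let $K(x,B)$ be the set of $0$–$1$ sequences that agree with $x$ outside $B$. Take as nodes the finite decreasing sequences of such sets. Assign to each node its last term, and $\{0,1\}^{\mathbb N}$ to the empty node.

These sets have diameter $1$ and are compact in the product topology, so (T1) and (T3) hold. If $y\in K(x,B)$ and $B_1,\dots,B_m$ are disjoint infinite subsets of $B$, then $m^{-1}\sum_iK(y,B_i)$ contains $y$ and has diameter $1/m$. This gives regularity and, as in the proof of Proposition 4, property (T2). ■
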